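\documentclass{amsart}
\usepackage{amssymb,mathtools,hyperref}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\theoremstyle{plain}
\newtheorem*{theorem*}{Main Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\fd}{\dim_{\mathrm{Funk}}}
\newcommand{\Supp}{\operatorname{Supp}}
\newcommand{\adr}{\operatorname{adr}}

\title{The Dimension of the Directed Metric Space of Texts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
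Gaubert and Vlassopoulos embed the directed metric space of a language model isometrically in tropical space with the Funk metric, using one coordinate for each text. We determine how far the number of coordinates can be reduced. Take all texts of at most $N$ words from a vocabulary of size $q\leq 2^N$. For the one sided subtext order the optimal number is $\Theta(N\log q)$. For the two sided order we prove that it is $N^3\log q/(\log N)^{1+o(1)}$, whatever the probabilities are. The upper bound is attained by a single $(\min,+)$ linear map that serves all models at once, and it improves on random coding by almost a factor $\log N$. We then show that the cubic growth survives the loss of all metric information: even an order embedding in $\R^k$ needs $k=\Omega(N^3\log q/(\log N)^8)$. This determines the Dushnik--Miller dimension of the factor order up to a power of $\log N$.
\end{abstract}
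\maketitle
\tableofcontents

\section{Overview}

Let $W$ be a vocabulary of $q\geq2$ words. A \emph{text} is a finite sequence of words, and $\mL_{q,N}$ is the set of nonempty texts of length at most $N$. We write $u\leq v$ if $v=xuy$ for some texts $x,y$, possibly empty. This is the \emph{two sided subtext order}, also called the factor order. Requiring $x$ to be empty gives the \emph{one sided} order. Unless we say otherwise the order is the two sided one, and $\log$ is to base $2$.

Continuing work of Bradley, Terilla and Vlassopoulos \cite{BTV}, Gaubert and Vlassopoulos \cite{GV} describe a language model on a set of texts $\mL$ by the directed metric
\[
d(u,v)=\begin{cases}-\ln\Pr(v|u)&\text{if }u\leq v,\\ \infty&\text{otherwise,}\end{cases}
\]
where $\Pr(v|u)>0$ is the probability of extending $u$ to $v$. They represent texts by vectors of
$\T^k:=(\R\cup\{\infty\})^k\setminus\{(\infty,\dots,\infty)\}$, which carries the Funk metric
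\[
D(x,y):=\max\{y_c-x_c\mid x_c\neq\infty\}.
\]
Their starting result \cite[Section 3]{GV} is that the Yoneda map $Y(v):=d(-,v)$ is an isometric embedding of $(\mL,d)$ in $(\T^{|\mL|},D)$.

A neural network gives positive probability to every sequence of words, so the natural set of texts is all of $\mL_{q,N}$. The Yoneda embedding then has at least $q^N$ coordinates. In \cite[Section 4.1]{GV} the authors leave open how a space of such dimension could be represented effectively. We study the following exact form of that question.

\textit{What is the least $k$ for which $(\mL_{q,N},d)$ embeds isometrically in $(\T^k,D)$?}

We call this number the \emph{Funk dimension} $\fd(\mL_{q,N},d)$. It is related to two classical invariants of a poset $\mL$. The \emph{Dushnik--Miller dimension} $\dim\mL$ \cite{DM} is the least $k$ such that $\mL$ is isomorphic to a subposet of $\R^k$ with the coordinatewise order. The \emph{$2$-dimension} $\dim_2\mL$ is defined in the same way with $\{0,1\}^k$ in place of $\R^k$.

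\begin{theorem*}
There are absolute constants $c_0,C_0,N_0>0$ with the following property. Let $N\geq N_0$ and $2\leq q\leq2^N$, and let $d$ be any directed metric on $\mL_{q,N}$ such that $d(u,v)<\infty$ exactly when $u\leq v$. Then
\begin{equation}\label{eq-main}
c_0\frac{N^3\log q}{\log N}\leq\dim_2\mL_{q,N}\leq\fd(\mL_{q,N},d)\leq C_0\frac{N^3\log q}{\log N}(\log\log N)^5 .
\end{equation}
Moreover
\begin{equation}\label{eq-main2}
c_0\frac{N^3\log q}{(\log N)^8}\leq\dim\mL_{q,N}\leq\dim_2\mL_{q,N}.
\end{equation}
\end{theorem*}

The Yoneda embedding can therefore be compressed exponentially without changing any distance, and \eqref{eq-main} gives the limit of this compression up to a power of $\log\log N$. The constructions of \cite{GV} apply equally to the two subtext orders, but the dimension separates them: for the one sided order it lies between $N\log q$ and $2N\lceil\log q\rceil$.

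In Section~\ref{s-sets} we pass from embeddings to families of sets, and there the closest earlier work applies. F\"uredi and Kahn \cite{FK} showed that a poset $\mL$ in which each element is above at most $\Delta$ others has dimension $O(\Delta\log|\mL|)$. Lewis and Souza \cite[Lemma 6.1]{LS}, in their study of the divisibility order, proved the same for the $2$-dimension. Here these random constructions give $O(N^3\log q)$. In the other direction, one can encode an $r$-element set as a text made of $r$ blocks and import the lower bounds of Kierstead \cite{Kierstead}, or those for cover-free families \cite{DR,Furedi}. That route cannot go beyond order $N^2\log q$, by the upper bound recalled in \cite[Theorem 5.2]{LS}. We know of no earlier work on the dimension of the factor order itself.

In Section~\ref{s-exact} we prove the lower bound in \eqref{eq-main}, with an explicit constant. It uses the counting of ``own subsets'' from the theory of cover-free families \cite{EFF,Furedi}. What is special to texts is that a block of words can be padded on the left and on the right independently. This forces it to have order $N^2$ disjoint own subsets.

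In Section~\ref{s-order} we prove \eqref{eq-main2}. A real coordinate can do much more than a Boolean one, as the lexicographic order shows. We prove that this advantage disappears when a text has to be separated from $O(\log^2N)$ well chosen random texts at once. It follows that replacing $\infty$ by a large number $M$, as in \cite[Section 6]{GV}, and allowing any fixed distortion saves at most a power of $\log N$.

Sections~\ref{s-address} and~\ref{s-upper} prove the upper bound in \eqref{eq-main}, which shows that the factor $\log N$ in the lower bound is really there. The construction combines two ideas from elsewhere. One is the deterministic coin tossing of Cole and Vishkin \cite{CV}, as used to synchronize strings in \cite{MSU,KK}. The other is the construction of Ruzsa--Szemer\'edi graphs from slabs in a grid by Fischer et al.\ \cite{FLNRRS}, of which we develop a hypergraph version indexed by a binary tree.

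Section~\ref{s-comments} discusses the scope of the bounds and the gaps that remain. Appendix~\ref{s-app} gives their categorical meaning.

\section{From isometric embeddings to families of sets}\label{s-sets}

We write $[n]:=\{1,\dots,n\}$. The length of a text $v$ is $|v|$, and $v[i..j]$ consists of its words in places $i$ to $j$. The set $W^{\leq N}$ is $\mL_{q,N}$ together with the empty text, so $|W^{\leq N}|<2q^N$. All implied constants are absolute.

\begin{definition}
A \emph{subtext metric} on $\mL\subseteq W^{\leq N}$ is a map $d:\mL\times\mL\to(-\infty,\infty]$ which vanishes on the diagonal, satisfies $d(u,w)\leq d(u,v)+d(v,w)$, and has $d(u,v)<\infty$ if and only if $u\leq v$.
\end{definition}

Every probabilistic language model of \cite{GV} gives such a metric. We do not need their assumption that probabilities multiply along chains.

For $x\in\T^k$ let $\Supp(x):=\{c\mid x_c\neq\infty\}$. The definition of $D$ gives
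\begin{equation}\label{eq-supp}
D(x,y)<\infty\iff\Supp(x)\subseteq\Supp(y).
\end{equation}

\begin{proposition}\label{p-dim2}
For a subtext metric $d$ on $\mL$, in either order,
\[\dim\mL\leq\dim_2\mL\leq\fd(\mL,d).\]
\end{proposition}
\begin{proof}
The first inequality is clear. If $F:\mL\to\T^k$ is isometric, then $u\mapsto\Supp(F(u))$ is an order embedding by \eqref{eq-supp}.
\end{proof}

The one sided case is quickly settled by the usual bit vector encoding of a tree (see \cite{HNRT}).

\begin{proposition}\label{p-onesided}
If $d$ is a subtext metric for the one sided order, then
\[N\log q\leq\fd(\mL_{q,N},d)\leq2N\lceil\log q\rceil.\]
\end{proposition}
\begin{proof}
The lower bound follows from Proposition~\ref{p-dim2}, since there are at least $q^N$ texts. For the upper bound choose pairwise incomparable sets $\sigma(w)\subseteq[2\lceil\log q\rceil]$, $w\in W$. For $i\in[N]$ put $F(v)_{i,b}:=d(v[1..i],v)$ if $i\leq|v|$ and $b\in\sigma(v_i)$, and $F(v)_{i,b}:=\infty$ otherwise. If $u$ is not a prefix of $v$, then $D(F(u),F(v))=\infty$ by \eqref{eq-supp}. If it is, then $F(v)_{i,b}-F(u)_{i,b}\leq d(u,v)$ on the support of $F(u)$, with equality when $i=|u|$.
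\end{proof}

We return to the two sided order.

\begin{definition}
Let $\mU\subseteq W^{\leq N}$. Sets $S(u)\subseteq[k]$, $u\in\mU$, form an \emph{isolating family} if for all $u\in\mU$ and $v\in W^{\leq N}$
\begin{equation}\label{eq-isolate}
S(u)\not\subseteq\bigcup\{S(w)\mid w\in\mU,\ w\leq v,\ w\neq u\}.
\end{equation}
We denote by $\iota(\mU)$ the least $k$ for which such a family exists.
\end{definition}

Using disjoint ground sets, we see that $\iota(\mU\cup\mU')\leq\iota(\mU)+\iota(\mU')$ for disjoint $\mU,\mU'$. An isolating family gives an embedding of the classical Fr\'echet type, whose coordinates are distances from subsets.

\begin{proposition}\label{p-pool}
Let $S$ be an isolating family for $W^{\leq N}$ on $[k]$. For every $\mL\subseteq W^{\leq N}$ and every subtext metric $d$ on $\mL$, the formula
\begin{equation}\label{eq-pool}
F(v)_c:=\min\{d(w,v)\mid w\in\mL,\ c\in S(w)\},\qquad\min\emptyset:=\infty,
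\end{equation}
defines an isometric embedding $F:(\mL,d)\to(\T^k,D)$.
\end{proposition}
\begin{proof}
The set $S(u)$ is nonempty and $F(u)_c\leq0$ for $c\in S(u)$, so $F(u)\in\T^k$. The triangle inequality gives $F(v)_c\leq F(u)_c+d(u,v)$ for all $c$. Hence $D(F(u),F(v))\leq d(u,v)$. Now take $c\in S(u)$ outside the union in \eqref{eq-isolate}. Every term of \eqref{eq-pool} with $w\neq u$ is infinite, so $F(v)_c=d(u,v)$. Therefore $F(v)_c-F(u)_c\geq d(u,v)$.
\end{proof}

\begin{remark}
The map \eqref{eq-pool} is the Yoneda embedding followed by a $(\min,+)$ linear map with entries in $\{0,\infty\}$. That linear map does not depend on $d$.
\end{remark}

The next lemma is the random construction of \cite{Kierstead,LS}.

\begin{lemma}\label{l-random}
If every $v\in W^{\leq N}$ has at most $\Delta\geq1$ subtexts in $\mU$, then $\iota(\mU)=O(\Delta N\log q)$.
\end{lemma}
\begin{proof}
Put each $c\in[k]$ in each $S(u)$ independently with probability $1/(\Delta+1)$. For fixed $u,v$, a given $c$ witnesses \eqref{eq-isolate} with probability at least $1/(e(\Delta+1))$. The probability that some pair has no witness is at most $4q^{2N}\exp(-k/(e(\Delta+1)))$. This is less than $1$ for a suitable $k=O(\Delta N\log q)$.
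\end{proof}

For the lower bounds we will need to enlarge the vocabulary.

\begin{lemma}\label{l-vocab}
The poset $\mL_{3,\lfloor N/4\rfloor}$ embeds in $\mL_{2,N}$. If $q\geq3$ and $Q\leq(q-1)^\ell$, then $\mL_{Q,\lfloor N/(\ell+1)\rfloor}$ embeds in $\mL_{q,N}$.
\end{lemma}
\begin{proof}
Replace the words by distinct blocks of equal length. This is an order embedding provided that, in a concatenation of blocks, no occurrence of a block crosses a boundary. In the first case use $0001$, $0011$, $0111$: the text $10$ appears across every boundary and inside no block. In the second case use a fixed word followed by $\ell$ words different from it.
\end{proof}

\section{Exact embeddings need cubic dimension}\label{s-exact}

\begin{theorem}\label{t-exact}
Let $q\geq3$ and $a:=\lfloor N/8\rfloor\geq2$. Then
\[
\dim_2\mL_{q,N}\geq\frac{a^3\log(q-1)}{\log(ea^2)}.
\]
\end{theorem}
\begin{proof}
Let $A(u)\subseteq[k]$ be sets with $u\leq v\iff A(u)\subseteq A(v)$. Call two of the words $0$ and $1$. For $w\in(W\setminus\{0\})^a$ and $i,j\in[a]$ put
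\[
C_{ij}(w):=A(0^iw0^j)\setminus\bigl(A(0^aw0^{j-1})\cup A(0^{i-1}w0^a)\bigr).
\]

For fixed $w$ these $a^2$ sets are pairwise disjoint. Indeed, given two different pairs of indices, we may name them so that $j<j'$ or $i<i'$. Then $0^iw0^j$ is a subtext of $0^aw0^{j'-1}$ or of $0^{i'-1}w0^a$, so $A(0^iw0^j)$ misses $C_{i'j'}(w)$. Consequently, for each $w$ some $C_{ij}(w)$ has at most $k/a^2$ elements.

Next, $C_{ij}(w)=C_{i'j'}(w')$ implies $w=w'$. To see this consider
\[
v:=0^a\,w\,0^{j-1}\,1\,0^{i-1}\,w\,0^a\,w'\,0^a,
\]
which has length less than $8a$. The set $A(v)$ contains $A(0^aw0^{j-1})$ and $A(0^{i-1}w0^a)$. It also contains $A(0^aw'0^a)\supseteq C_{i'j'}(w')=C_{ij}(w)$. So it contains $A(0^iw0^j)$, and $0^iw0^j\leq v$. In this occurrence $w$ is a maximal block of nonzero words of $v$, of length $a\geq2$. Such a block must be one of the two displayed copies of $w$, or $w'$. The first copy is followed by only $j-1$ zeros and the second is preceded by only $i-1$ zeros. Hence $w=w'$.

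We conclude that
\[
(q-1)^a\leq\sum_{m\leq k/a^2}\binom km\leq(ea^2)^{k/a^2}.\qedhere
\]
\end{proof}

With Lemma~\ref{l-vocab} for $q=2$, this proves the first inequality of \eqref{eq-main}.

\begin{example}
Take $q=50\,000$ and $N=4096$. A one sided model embeds isometrically with $131\,072$ coordinates. Every two sided model needs more than $10^8$.
\end{example}

\section{From exact embeddings to order embeddings}\label{s-order}

Both steps of the last proof fail for real coordinates. One coordinate may increase at many of the pairs $(i,j)$, and a small set of coordinates may distinguish many texts by their values. We repair the first step with random rivals and the second with a majority vote.

\subsection{A monotone function has few records}

Let $\Gamma$ be a finite set and $n=2^t$, $t\geq1$. A \emph{segment} is a function from a nonempty interval of $[n]$ to $\Gamma$. Segments are ordered by restriction. A \emph{dyadic interval} is an integer interval $(a,a+2^r]\subseteq[n]$ with $2^r\mid a$. Each point of $[n]$ lies in $t+1$ of them.

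Choose $z\in\Gamma^n$ uniformly. For each dyadic interval $I=(a,b]$ draw
\begin{itemize}
\item $t$ \emph{right rivals}, which are segments on $(0,b]$ that agree with $z$ on $(0,a]$;
\item $t$ \emph{left rivals}, which are segments on $(a,n]$ that agree with $z$ on $(b,n]$.
\end{itemize}
The values of each rival on $I$ are uniform and independent of all other choices.

\begin{definition}
Let $f$ be an order preserving real function on segments. A point $j$ is a \emph{right record} of $f$ if $f(z[1..j])>f(w)$ for every right rival $w$ of every dyadic interval containing $j$. \emph{Left records} $i$ are defined symmetrically, with $z[i..n]$ and left rivals.
\end{definition}

\begin{proposition}\label{p-records}
The expected number of right records of $f$ is at most $e/(t+1)$. The same holds for left records.
\end{proposition}
\begin{proof}
By symmetry we treat right records only. Let $I=(a,b]$ be dyadic of length $2^r$. Write $\Phi_I:=f(z[1..b])$, and let $\E_I,\PP_I$ denote conditioning on $z_1,\dots,z_a$. For $\theta\in[-\infty,\infty)$ let $U_I(\theta)$ count the $j\in I$ for which $f(z[1..j])$ exceeds both $\theta$ and the value of $f$ at every right rival of every dyadic $J$ with $j\in J\subsetneq I$. Define $V_I(\theta)$ in the same way with $J\subseteq I$. Put $\kappa:=1+1/(t+1)$. We prove by induction on $r$ that, for all $\theta$,
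\begin{align}
\E_IU_I(\theta)&\leq\kappa^r\,\PP_I(\Phi_I>\theta),\label{eq-U}\\
\E_IV_I(\theta)&\leq\kappa^r\min\Bigl\{\PP_I(\Phi_I>\theta),\frac1{t+1}\Bigr\}.\label{eq-V}
\end{align}

First, \eqref{eq-U} implies \eqref{eq-V} for the same $I$. Let $\theta^*$ be the largest value of $f$ on the right rivals of $I$. Then $V_I(\theta)\leq U_I(\theta)$ and $V_I(\theta)\leq U_I(\theta^*)$. Given $z_1,\dots,z_a$, the variable $\theta^*$ is independent of the pair $(U_I(\cdot),\Phi_I)$, and it is the maximum of $t$ independent copies of $\Phi_I$. Hence
\[
\E_IU_I(\theta^*)\leq\kappa^r\,\PP_I(\Phi_I>\theta^*)\leq\kappa^r/(t+1).
\]

For $r=0$, \eqref{eq-U} is an equality. For $r>0$ let $I',I''$ be the left and right halves of $I$. Then $U_I(\theta)=V_{I'}(\theta)+V_{I''}(\theta)$ and $\Phi_{I'}\leq\Phi_{I''}=\Phi_I$. Apply \eqref{eq-V} to both halves. For $I'$ use the first term of the minimum. For $I''$ use the second term when $\Phi_{I'}>\theta$ and the first term otherwise. This gives
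\begin{align*}
\E_IU_I(\theta)&\leq\kappa^{r-1}\Bigl(\PP_I(\Phi_{I'}>\theta)+\frac{\PP_I(\Phi_{I'}>\theta)}{t+1}+\PP_I(\Phi_{I'}\leq\theta<\Phi_I)\Bigr)\\
&\leq\kappa^r\,\PP_I(\Phi_I>\theta),
\end{align*}
which completes the induction. The number of right records is $V_{(0,n]}(-\infty)$, and $\kappa^t\leq e$.
\end{proof}

\subsection{The Dushnik--Miller dimension of the subtext order}

\begin{theorem}\label{t-order}
For $N$ large and $2\leq q\leq2^N$ we have
\[\dim\mL_{q,N}=\Omega\bigl(N^3\log q/(\log N)^8\bigr).\]
\end{theorem}
\begin{proof}
By Lemma~\ref{l-vocab} we may assume $q\geq3$. Suppose that $\mL_{q,N}$ embeds in $\R^k$. We may assume $k\leq N^4$, since $\log q\leq N$.

Put $\ell:=\lceil\log N\rceil$ and $N':=\lfloor N/(2\ell+1)\rfloor$. Let $\Gamma$ have $(q-1)^\ell\geq N$ elements, and let $n=2^t$ be the largest power of two with $3\ell^2(n+1)\leq N'$. Then $n=\Theta(N/\log^3N)$, $t=\Theta(\log N)$ and $t\leq\ell$. The vocabulary $([n]\times\Gamma)\cup\{\#\}$ has at most $(q-1)^{2\ell}$ words. By Lemma~\ref{l-vocab}, its nonempty texts of length at most $N'$ have an order embedding $(f_1,\dots,f_k)$ in $\R^k$.

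Identify a segment $u$ on $[i,j]$ with the text $(i,u_i)\cdots(j,u_j)$. On segments the subtext order is then the restriction order, and we have the following property.
\begin{itemize}
\item[$(*)$] Given a segment $u$ and a nonempty list of at most $3\ell^2$ segments $w$ with $u\not\leq w$, there is a $c$ such that $f_c(u)>f_c(w)$ for all $w$ in the list.
\end{itemize}
Indeed, join the list into one text $v$, using $\#$ as a separator. Then $|v|\leq N'$ and $u\not\leq v$. So some $c$ has $f_c(u)>f_c(v)\geq f_c(w)$ for all $w$ in the list.

\emph{Step 1: few coordinates beat the rivals.} Draw $z$ and the rivals as above. For $i\leq j$ let $\mathcal R_{ij}$ be the list of the left rivals of the dyadic intervals containing $i$ and the right rivals of those containing $j$. It has $2t(t+1)$ members. Put
\[
C_{ij}:=\{c\in[k]\mid f_c(z[i..j])>f_c(w)\text{ for all }w\in\mathcal R_{ij}\}.
\]
For fixed $c$, the intervals $[i,j]$ with $c\in C_{ij}$ form a chain under inclusion. Otherwise there are two of them with $i<i'$ and $j<j'$. A right rival of $\{j'\}$ contains $z[i..j]$, so $f_c(z[i'..j'])>f_c(z[i..j])$. A left rival of $\{i\}$ contains $z[i'..j']$, which gives the opposite inequality.

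The size of a chain of intervals is at most the number of its distinct left ends plus the number of its distinct right ends. By monotonicity these ends are respectively left and right records of $f_c$. Proposition~\ref{p-records} now gives
\[
\sum_{i\leq j}\E|C_{ij}|\leq\frac{2ek}{t+1}\leq\frac{6k}t.
\]
There are $n^2/16$ pairs with $i\leq n/4$ and $j>3n/4$. Fix one with $\E|C_{ij}|\leq96k/(tn^2)$, and put $u:=z[i..j]$ and $m:=384k/(tn^2)$.

We have $\PP(|C_{ij}|>m)\leq1/4$. A right rival in $\mathcal R_{ij}$ can contain $u$ only if its independently chosen value at $j$ equals $z_j$, and similarly for a left rival at $i$. So the probability that some member of $\mathcal R_{ij}$ contains $u$ is at most $2t(t+1)/|\Gamma|\leq1/4$. Thus, with probability at least $1/2$,
\begin{equation}\label{eq-good}
|C_{ij}|\leq m\quad\text{and no member of $\mathcal R_{ij}$ contains $u$.}
\end{equation}

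\emph{Step 2: a subset of these coordinates determines $u$.} Say that a nonempty set $A\subseteq[k]$ \emph{elects} $u$ if, for every other segment $u'$ on $[i,j]$, we have $f_c(u)>f_c(u')$ for more than half of the $c\in A$. A set elects at most one segment on $[i,j]$.

Assume \eqref{eq-good}. We find a subset of $C_{ij}$ that elects $u$ by halving, as in the familiar argument for dominating sets of tournaments. Start with $A:=C_{ij}$ and the list $\mathcal R_{ij}$. As long as some segment $u'\neq u$ on $[i,j]$ has $f_c(u')\geq f_c(u)$ for at least half of the $c\in A$, add $u'$ to the list and delete all those $c$ from $A$. At every stage $A$ is exactly the set of coordinates in which $u$ exceeds the whole list. After $\lfloor\log k\rfloor+1$ steps $A$ would be empty, while the list would have at most $2t(t+1)+4\ell+1\leq3\ell^2$ members. This contradicts $(*)$. So the process stops earlier. The final set $A$ is nonempty by $(*)$, and it elects $u$.

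\emph{Step 3: counting.} The segment $u$ is uniformly distributed. Hence at least half of the segments on $[i,j]$ are elected by sets of size at most $m$. There are at most $k^m$ nonempty sets of that size, so
\[
N^{4m}\geq k^m\geq\tfrac12|\Gamma|^{n/2}=\tfrac12(q-1)^{\ell n/2}.
\]
Therefore $m=\Omega(n\log q)$ and $k=\Omega(tn^3\log q)=\Omega(N^3\log q/(\log N)^8)$.
\end{proof}

This proves \eqref{eq-main2}. It also applies to maps that are far from isometric.

\begin{corollary}\label{c-distortion}
Let $N,q$ be as in Theorem~\ref{t-order}. Suppose that $F:\mL_{q,N}\to\T^k$ and $\alpha\in[0,\infty)$ satisfy $D(F(u),F(v))\leq\alpha$ when $u\leq v$, and $D(F(u),F(v))>N\alpha$ otherwise. Then $k=\Omega(N^3\log q/(\log N)^8)$.
\end{corollary}
\begin{proof}
Put $f_c(u):=\alpha|u|-F(u)_c$. If $u<v$, then $F(v)_c\leq F(u)_c+\alpha$ and $|v|\geq|u|+1$, so $f_c(u)\leq f_c(v)$ for all $c$. If $u\not\leq v$, then some $c\in\Supp(F(u))$ has $F(v)_c-F(u)_c>N\alpha$, so $f_c(u)>f_c(v)$. After replacing $-\infty$ by a sufficiently small real number we have an order embedding in $\R^k$.
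\end{proof}

\begin{remark}
Let the finite values of a subtext metric $d$ lie in $[0,\delta]$, and let $d^M$ be obtained by replacing $\infty$ with $M$. An embedding of distortion $K$ satisfies
\[d^M(u,v)\leq D(F(u),F(v))\leq Kd^M(u,v).\]
Corollary~\ref{c-distortion} applies to it as soon as $M>NK\delta$, and the resulting bound does not depend on $K$.
\end{remark}

\section{Addresses for texts}\label{s-address}

We now turn to the upper bound. In this section and the next, $N$ is large, $2\leq q\leq2^N$, and
\[
\tau=2^t\text{ is the largest power of two not exceeding }N/(\log N)^3.
\]
We will give long texts addresses in $\Z/\tau$ so that the subtexts of any one text are spread evenly over the addresses.

A text $x$ has \emph{period} $\pi\geq1$ if $x_i=x_{i+\pi}$ whenever both sides are defined. The theorem of Fine and Wilf \cite{FW} says that a text with periods $\pi,\pi'$ and length at least $\pi+\pi'$ has period $\gcd(\pi,\pi')$. Call a text \emph{periodic} if it has a period at most $\tau$. We use the following consequence.
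\begin{itemize}
\item[(P)] If two periodic intervals of a text overlap in at least $2\tau$ places, then their union is periodic.
\end{itemize}
Indeed the overlap has the gcd of the two periods as a period, and it contains a full period of each interval.

The \emph{positions} of a text $v$ are the integers $p$ with $1\leq p\leq|v|-3\tau+1$. The \emph{label} of $p$ is $v[p..p+3\tau-1]$. A position is \emph{aperiodic} if its label is not periodic. It is \emph{inner} if all integers within distance $6\tau$ of it are positions. The next lemma is a variant of the constructions in \cite{CV,MSU,KK}, which we prove in the form needed here.

\begin{lemma}\label{l-marks}
One can mark some positions in every text of $W^{\leq N}$ so that:
\begin{enumerate}
\item marks are aperiodic and at least $\tau$ apart;
\item every aperiodic position is within distance $10\tau\log N$ of a mark;
\item for any occurrence of $x$ in $v$, an inner position of $x$ is marked if and only if the corresponding position of $v$ is marked.
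\end{enumerate}
\end{lemma}
\begin{proof}
We construct sets $H_0\supseteq\dots\supseteq H_t$ of positions, with the elements of $H_i$ at least $2^i$ apart. The marks will be the elements of $H_t$. Let $H_0$ be the set of aperiodic positions.

Given $H_i$ with $i<t$, link consecutive elements whose distance is less than $2^{i+1}$. Linked positions have different labels, since equal labels at distance $\delta\leq\tau$ would have period $\delta$. Colour each element by its label, written as a binary string of fixed length at most $N^2$.

Now recolour twice by the following rule. The new colour of $p$ is $(b,\beta)$, where $b$ is the first index at which the old colour of $p$ differs from that of its linked right neighbour, and $\beta$ is the bit of the old colour of $p$ at that index. If there is no such neighbour take $b=1$. Linked elements still have different colours, because if their indices agree then their bits do not. After one round there are at most $2N^2$ possible colours, which we again write as binary strings of fixed length. After two rounds there are at most $5\log N$, and we fix a linear order on them.

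Let $H_{i+1}$ consist of the elements whose colour exceeds those of all their linked neighbours. Two elements of $H_i$ at distance less than $2^{i+1}$ are consecutive, hence linked, so they do not both survive. This proves (1). Following increasing colours leads from any element of $H_i$ to $H_{i+1}$ within distance $2^{i+1}\cdot5\log N$, and summing over $i$ gives (2). Finally, membership of $p$ in $H_{i+1}$ is decided by a translation invariant rule from $H_i$ and the labels within distance $3\cdot2^{i+1}$ of $p$. These distances sum to less than $6\tau$, which gives (3).
\end{proof}

\begin{definition}
A text $x$ is \emph{regular} if it has an inner mark. Its \emph{address} $\adr(x)\in\Z/\tau$ is then its first inner mark modulo $\tau$.
\end{definition}

\begin{proposition}\label{p-address}
Let $m,R$ be integers with $N/\log N\leq m\leq N$ and $1\leq R\leq\tau$, and let $v\in W^{\leq N}$.
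\begin{enumerate}
\item At most $2N/\tau$ regular subtexts of $v$ of length $m$ have any given address.
\item For each regular $x$ of length $m$ there are at most $2N/m$ texts of length less than $R$ such that every $y$ with $|y|<R$ and $xy\leq v$ is a prefix of one of them.
\item For each $m'\in[m,m+R)$, the text $v$ has $O(N/\log N)$ distinct subtexts of length $m'$ whose prefix of length $m$ is not regular.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) If $v[o+1..o+m]$ is regular, then by Lemma~\ref{l-marks}(3) its address is $p-o$ modulo $\tau$, where $p$ is the first mark of $v$ greater than $o+6\tau$. The offsets $o$ that lead to the same $p$ form an interval. There are at most $N/\tau$ such intervals, of total length at most $N$. An interval of length $h$ meets a residue class modulo $\tau$ at most $h/\tau+1$ times. Summing gives the bound.

(2) Since $x$ has an aperiodic position, its least period $\pi$ exceeds $\tau\geq R$. Suppose that an occurrence of $x$ in $v$ is followed by another at distance $\delta\leq m/2$. Then $\delta$ is a period of $x$, so $\pi\mid\delta$ by Fine and Wilf. The union of the two occurrences therefore has period $\pi$, and it extends $\delta>R$ places beyond the first. So all occurrences of this kind are followed by the same $R-1$ words. The remaining occurrences are more than $m/2$ apart, so there are at most $2(N-m)/m+1=2N/m-1$ of them. For each of these take the next $R-1$ words, or as many as $v$ has left.

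(3) Let $u$ be such a subtext and $x$ its prefix of length $m$. By Lemma~\ref{l-marks}(2), every aperiodic position of $x$ is within $6\tau+10\tau\log N$ of the first or the last position. Put $E:=\lceil20\tau\log N\rceil$. Applying (P) to consecutive labels, we see that $u$ becomes periodic when its first $E$ and last $E$ words are removed. This middle part has length at least $N/(2\log N)$.

Consider the maximal periodic intervals of $v$ of at least that length. By (P), two of them overlap in fewer than $2\tau$ places, so there are $O(\log N)$ of them. Each occurrence of a text $u$ as above has its middle part in one of them. For a given interval, the occurrences lying wholly inside it give at most $\tau$ distinct texts, and at most $2E$ other occurrences have their middle part in it. The total is $O(\tau\log^2N)=O(N/\log N)$.
\end{proof}

\section{Compression of the Yoneda embedding}\label{s-upper}

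In Lemma~\ref{l-random} each element of $S(u)$ is covered by the subtexts of $v$ with constant probability, independently of the others. To do better we make these events strongly negatively correlated. All texts with a common long prefix will draw their sets from one random region. Each set is made of small clusters, and the region of another prefix will rarely meet a cluster more than once.

\subsection{Regions and clusters}

Let $\lambda\geq3$ be an integer, $s:=2^\lambda$, and let $r$ be a positive multiple of $\lambda$. Put
\[
G:=\bigl((\Z/2r)^r\bigr)^\lambda,\qquad\Lambda:=\{0,1\}^\lambda,\qquad J:=|G|/s.
\]
We write $\omega\in G$ as $(\omega_1,\dots,\omega_\lambda)$ with $\omega_j\in(\Z/2r)^r$. We view $\Lambda$ as the set of leaves of a binary tree, whose $s-1$ \emph{nodes} are the binary strings of length less than $\lambda$. In $\Z/2r$ consider the arcs
\[
A_0:=\{0,\dots,r-r/\lambda-1\},\qquad A_1:=A_0+r.
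\]
An integer congruent to the difference of two elements of different arcs has absolute value greater than $r/\lambda$.

\begin{definition}
A \emph{key} $z$ assigns a vector $z_\nu\in\{-1,1\}^r$ to every node $\nu$. Its \emph{region} is
\[
X(z):=\{(l,\omega)\in\Lambda\times G\mid\langle\omega_j,z_{l_1\dots l_{j-1}}\rangle\in A_{l_j}\text{ for all }j\in[\lambda]\}.
\]
A \emph{cluster} is a set of $s/8$ pairs $(l,\omega+\varepsilon^l)\in\Lambda\times G$, where the leaves $l$ are distinct, $\omega$ is common to all pairs, and each $\varepsilon^l$ is an integer vector with entries in $\{-1,0,1\}$.
\end{definition}

\begin{proposition}\label{p-cluster}
\begin{enumerate}
\item Every region $X(z)$ contains $J$ pairwise disjoint clusters.
\item Let $B$ be a fixed cluster and $z$ a uniformly random key. There are $s-1$ independent events, each of probability at most $s^2e^{-r/(8\lambda^2)}$, such that $|B\cap X(z)|$ is at most one plus the number of these events that occur.
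\end{enumerate}
\end{proposition}
\begin{proof}
(1) Call $(l,\omega)$ \emph{admissible} if $\langle\omega_j,z_{l_1\dots l_{j-1}}\rangle\in A_0\cup A_1$ for all $j$. For fixed $l$ and uniform $\omega$, these $\lambda$ inner products are independent and uniform in $\Z/2r$. So there are $(1-1/\lambda)^\lambda s|G|\geq s|G|/4$ admissible pairs.

\emph{Round} an admissible pair by adding $z_{l_1\dots l_{j-1}}$ to $\omega_j$ for each $j$ whose inner product lies in $A_{1-l_j}$. This adds $r$ to that inner product, so the result lies in $X(z)$. Each point of $X(z)$ is the rounding of at most $2^\lambda=s$ pairs.

Suppose that fewer than $J$ clusters have been chosen. Fewer than $J(s/8)s=s|G|/8$ admissible pairs round to one of their points, so more than $s|G|/8$ do not. Some $\omega$ appears in at least $s/8$ of the latter pairs. Rounding $s/8$ of them gives a cluster disjoint from the previous ones.

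(2) Call a node $\nu$ of length $j-1$ \emph{bad} if $|\langle\varepsilon^l_j-\varepsilon^{l'}_j,z_\nu\rangle|>r/\lambda$ for some leaves $l,l'$ of $B$, the inner product being taken in $\Z$. These events are independent, since each depends only on its own $z_\nu$. The vector $\varepsilon^l_j-\varepsilon^{l'}_j$ has squared Euclidean norm at most $4r$. By Hoeffding's inequality, a node is bad with probability at most $\binom s2\cdot2e^{-r/(8\lambda^2)}$.

If the points of $B$ with leaves $l\neq l'$ both lie in $X(z)$, then at the node where $l$ and $l'$ separate their inner products lie in different arcs. That node is therefore bad. A set of $h\geq1$ leaves of a binary tree has exactly $h-1$ such separating nodes.
\end{proof}

For each key $z$ we fix disjoint clusters $B(z,1),\dots,B(z,J)\subseteq X(z)$.

\subsection{From one range of lengths to all texts}

We now fix the parameters. Let $s=2^\lambda$ be the least power of two with $s\geq32N/\tau$, and put $r:=\lambda\lfloor\log N/(2\lambda^3)\rfloor$. Then
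\[
s=\Theta(\log^3N),\qquad s\tau\leq64N,\qquad\lambda=\Theta(\log\log N),\qquad r=\Theta(\log N/\lambda^2).
\]
Since $2r\leq s$, we have $|G|\leq2^{r\lambda^2}\leq\sqrt N$. Also $J\geq2^{(r-1)\lambda}\geq s$. For an integer $m$ with $N/\log N\leq m\leq N$ put
\[
R(m):=\lfloor Jm/(32N)\rfloor.
\]
Then $1\leq R(m)\leq\sqrt N\leq\tau$ and $J\leq64NR(m)/m$. Let $\mU_m$ be the set of texts $xy\in W^{\leq N}$ with $x$ regular of length $m$ and $|y|<R(m)$.

\begin{proposition}\label{p-range}
We have
\[
\iota(\mU_m)=O\Bigl(\frac{N^3\log q}{\log N}\,\lambda^4\,\frac{R(m)}m\Bigr).
\]
\end{proposition}
\begin{proof}
Write $R:=R(m)$ and $g:=\lfloor2N/m\rfloor$, so that $gR\leq J/16$. Let $T$ be the least even integer with
\[
T\geq\frac{1024\,\lambda^2N\log q}{sr}.
\]
For $N$ large, $T>\sqrt N\log q\geq J\log q$. The construction has $T$ \emph{rows}.

\emph{Step 1: texts with the same prefix.} For each row $i\in[T]$ choose, independently, a uniformly random map $\varphi_i$ from the texts of length less than $R$ to $[J]$. Given such texts $y,y_1,\dots,y_g$, call row $i$ \emph{good} if $\varphi_i(y)\neq\varphi_i(y')$ for every prefix $y'\neq y$ of any of $y_1,\dots,y_g$. A row fails to be good with probability at most $gR/J\leq1/16$. So the probability that at least $T/2$ rows fail is at most $2^T16^{-T/2}=2^{-T}$. There are at most $q^{R(g+1)}\leq q^J<2^T$ tuples $(y,y_1,\dots,y_g)$. We can therefore fix the $\varphi_i$ so that every tuple has at least $T/2$ good rows.

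\emph{Step 2: texts with different prefixes.} Choose independent uniform keys $z_{i,x}$, one for each row $i$ and each regular $x$ of length $m$. In the ground set $[T]\times(\Z/\tau)\times(\Lambda\times G)$ define, for $xy\in\mU_m$,
\[
S(xy):=\bigcup_{i\in[T]}\{i\}\times\{\adr(x)\}\times B\bigl(z_{i,x},\varphi_i(y)\bigr).
\]

Fix $u=xy\in\mU_m$ and $v\in W^{\leq N}$. Take $y_1,\dots,y_g$ from Proposition~\ref{p-address}(2), padding the list with empty texts if necessary, and fix $T/2$ good rows for $(y,y_1,\dots,y_g)$. Let $\mathcal X$ be the set of regular subtexts $x'\neq x$ of $v$ with length $m$ and address $\adr(x)$. By Proposition~\ref{p-address}(1), $|\mathcal X|\leq2N/\tau\leq s/16$. None of these choices depends on the keys. Condition on the keys $z_{i,x}$, which fixes the clusters $B_i:=B(z_{i,x},\varphi_i(y))$.

Consider $w=x'y'\in\mU_m$ with $w\leq v$ and $w\neq u$. If $\adr(x')\neq\adr(x)$, then $S(w)$ misses $S(u)$. If $x'=x$, then $y'\neq y$ is a prefix of one of $y_1,\dots,y_g$, so in each good row the cluster of $w$ is disjoint from $B_i$. In the remaining case $x'\in\mathcal X$, and the cluster of $w$ in row $i$ lies in $X(z_{i,x'})$. Consequently, if \eqref{eq-isolate} fails for $(u,v)$, then
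\[
B_i\subseteq\bigcup_{x'\in\mathcal X}X(z_{i,x'})\qquad\text{for each of the $T/2$ chosen rows $i$.}
\]

Apply Proposition~\ref{p-cluster}(2) to all the pairs $(B_i,z_{i,x'})$, and put $\mu:=Ts/32$. This gives at most $(T/2)(s/16)s=s\mu$ independent events. Since $|B_i|-|\mathcal X|\geq s/16$, the covering forces at least $(T/2)(s/16)=\mu$ of them to occur. The probability of this is at most
\[
\binom{s\mu}{\mu}\bigl(s^2e^{-r/(8\lambda^2)}\bigr)^\mu\leq\bigl(es^3e^{-r/(8\lambda^2)}\bigr)^\mu\leq2^{-\mu r/(8\lambda^2)}\leq q^{-4N}.
\]
The second inequality holds for large $N$ because $r/\lambda^3\to\infty$, and the third by the choice of $T$. There are fewer than $4q^{2N}$ pairs $(u,v)$, so some choice of keys makes $S$ isolating.

The ground set has size
\[
T\tau s|G|=(Ts)(s\tau)J=O\Bigl(\frac{\lambda^2N\log q}{r}\cdot N\cdot\frac{NR}{m}\Bigr),
\]
and $r=\Theta(\log N/\lambda^2)$.
\end{proof}

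\begin{theorem}\label{t-upper}
For $N$ large and $2\leq q\leq2^N$,
\[
\iota(W^{\leq N})=O\Bigl(\frac{N^3\log q}{\log N}(\log\log N)^5\Bigr).
\]
The same bound holds for $\fd(\mL,d)$, for every $\mL\subseteq W^{\leq N}$ and every subtext metric $d$ on $\mL$.
\end{theorem}
\begin{proof}
Put $m_0:=\lceil N/\log N\rceil$, and $m_{j+1}:=m_j+R(m_j)$ as long as $m_j\leq N$. The sets $\mU_{m_j}$ are disjoint. Since $\xi\leq\log(1+\xi)$ for $0\leq\xi\leq1$,
\[
\sum_j\frac{R(m_j)}{m_j}\leq\sum_j\log\frac{m_{j+1}}{m_j}\leq\log\frac{2N}{m_0}=O(\lambda).
\]
By Proposition~\ref{p-range}, their union has an isolating family on $O(\lambda^5N^3\log q/\log N)$ points.

Let $\mU$ be the set of all other texts. A member of $\mU$ either has length less than $m_0$, or has length in some $[m_j,m_{j+1})$ and a prefix of length $m_j$ that is not regular. A text $v\in W^{\leq N}$ has at most $Nm_0$ subtexts of the first kind. By Proposition~\ref{p-address}(3) it has $O(N^2/\log N)$ of the second kind. Lemma~\ref{l-random} gives $\iota(\mU)=O(N^3\log q/\log N)$, and the first claim follows by adding the two bounds. The second follows from Proposition~\ref{p-pool}.
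\end{proof}

Theorems~\ref{t-exact}, \ref{t-order} and~\ref{t-upper}, together with Proposition~\ref{p-dim2} and Lemma~\ref{l-vocab}, prove the Main Theorem.

\section{Some comments about the bounds}\label{s-comments}

\begin{enumerate}
\item Two gaps remain. We have determined the Funk dimension only up to a factor $(\log\log N)^5$, and the Dushnik--Miller dimension only up to a factor $(\log N)^{7+o(1)}$. Theorem~\ref{t-upper} is asymptotic. For moderate $N$ the useful upper bound is the $O(N^3\log q)$ of Lemma~\ref{l-random}, which, like Theorem~\ref{t-exact}, needs no upper limit on $q$.

\item The lower bounds also count facets. Let $\mathcal C$ be a pointed cone cut out by $k$ linear inequalities $h_c\geq0$. Give its nonzero points the Funk distance $\ln\inf\{\rho>0\mid\rho z'-z\in\mathcal C\}$ from $z$ to $z'$. Then $z\mapsto(-\ln h_c(z))_c$ is an isometry into $\T^k$. Any such cone that contains a two sided model on $\mL_{q,N}$ isometrically has $k=\Omega(N^3\log q/\log N)$.

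\item Order embeddings in $\R^k$ have been proposed as representations of language in \cite{VKFU}, and bit vectors have been used as signatures for substring tests since \cite{Harrison}. The bounds \eqref{eq-main2} and \eqref{eq-main} give the length that these two representations need in order to test $u\leq v$ without error.

\item The lower bounds concern the set of all texts of length at most $N$, and they require a correct answer for every pair. They say nothing about representations that may fail on improbable texts. Next word prediction alone involves only the one sided order, which is cheap by Proposition~\ref{p-onesided}. The cubic cost comes from recognizing a subtext at an arbitrary place by a coordinatewise comparison.
\end{enumerate}

\appendix
\section{Categorical interpretation}\label{s-app}

As in \cite{BTV} and \cite[Appendix A]{GV}, regard $(\mL,d)$ as an enriched category. An isometric embedding in $\T^k$ is then a fully faithful functor. Each of its coordinates $y$ satisfies $y(v)\leq y(u)+d(u,v)$, so it is a copresheaf. The Funk dimension is thus the least number of copresheaves that are jointly fully faithful. The Yoneda lemma supplies one such family, consisting of all the representables $d(w,-)$. The coordinates in \eqref{eq-pool} are coproducts of representables. The Main Theorem says that on $\mL_{q,N}$ these coproducts, chosen without knowledge of $d$, are optimal among all copresheaves up to a factor $O((\log\log N)^5)$.

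\end{document}
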